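# Single-Run Generalization Bounds for Exponential Family Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Chen, Li and Zhou (2022) bounded the expected generalization error of exponential family Langevin dynamics (EFLD) by $1/n$ times an expected gradient discrepancy between a training point and a test point. We show that, for bounded losses, a bound of this order holds for the single run that was actually performed. We make three contributions. First, we prove an exponential moment inequality for noisy iterative algorithms in which the stability term is random. Second, as the main result, we bound the generalization error of any EFLD, with probability $1-\delta$, by the realized discrepancies between training gradients plus $O(\sqrt{\log(1/\delta)/n})$. The bound needs no test point or Lipschitz constant, and it covers every batch size $b$. The required noise scale drops by a factor $b$, and violations of this requirement are charged in proportion to the fraction of pairs of examples involved. A companion bound has a $1/n^2$ trajectory term, against the $1/(nb)$ known for stochastic gradient Langevin dynamics. Third, we show that the main bound is optimal up to constants in the worst case, and that its noise threshold is optimal up to a logarithmic factor.

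## 1 Introduction

Stability explains generalization by how little an algorithm reacts to the replacement of one example (Bousquet and Elisseeff, 2002; Hardt et al., 2016). It is especially effective for stochastic gradient Langevin dynamics (SGLD), where it gives $O(1/n)$ bounds without convexity (Mou et al., 2018; Li et al., 2020). Banerjee et al. (2022, Theorem 2) extended such bounds to EFLD, a family that also contains noisy Sign-SGD. With $g_t(z)$ the gradient of example $z$ at step $t$, $\alpha_t$ the noise scale and $Z'$ a test point, they proved

$$
|\mathbb E\,\mathrm{gen}|\le \frac{c_0\sqrt{5c_2}}{n}\;\mathbb E_{S,Z'}\sqrt{\sum_{t=1}^T\mathbb E\left[\frac{\|g_t(Z_n)-g_t(Z')\|^2}{\alpha_t^2}\,\middle|\,S,Z'\right]}. \tag{1}
$$

Here $c_0^2/4$ bounds the second moment of the loss, and $c_2$ is the smoothness of the log-partition function. The theorem assumes $b\le n/2$ and $\alpha_t^2\ge 8c_2\|g_t(z)-g_t(z')\|^2$ for all $z,z'\in S\cup\{Z'\}$.

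Both sides of (1) average over samples and runs, and the noise condition must hold on all of them. So (1) does not certify a given trained model. Existing high-probability bounds each give up one of its features. They lose the $1/n$ rate for small batches (Luo et al., 2022), need worst-case gradient bounds (Jung et al., 2020; Lampert et al., 2026), or need full batches and prior bounds on the population variance (Shenfeld and Ligett, 2023). Appendix A discusses this work.

We obtain together (a) the $1/n$ rate at every batch size, (b) dependence only on the training gradients of one run, and (c) an optimal additive confidence term. In the simplest case our result says the following. With probability at least $1-\delta$, if the run satisfies $b^2\alpha_t^2\ge 8c_2\max_{i,j}\|g_t(Z_i)-g_t(Z_j)\|^2$ at every step, then

$$
|\mathrm{gen}|\le \frac{12}{n}\operatorname*{avg}_{i\ne j}\sqrt{c_2\sum_{t=1}^T\frac{\|g_t(Z_i)-g_t(Z_j)\|^2}{\alpha_t^2}}\;+\;8\sqrt{\frac{\log(2/\delta)}{n}}. \tag{2}
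$$

Section 2 reduces such bounds to a one-step property that we call maskability. Section 3 proves this property for EFLD and derives the main results. Section 4 gives lower bounds.

## 2 Pathwise Stability based Generalization

Let $S=(Z_1,\dots,Z_n)\sim D^n$ with $n\ge20$, and let $\ell(w,z)\in[0,1]$ be the evaluation loss. The loss used for training may be different and unbounded. For an output $W$, put

$$
L_D(W)=\int\ell(W,z)\,D(dz),\qquad L_S(W)=\frac1n\sum_{i=1}^n\ell(W,Z_i),\qquad \mathrm{gen}=L_D(W)-L_S(W).
$$

An algorithm produces a trajectory $Y=(\xi_0,\dots,\xi_T)$, where $\xi_0$ is a seed independent of the data. The output $W$ is any function of $Y$. We write $y_{<t}=(\xi_0,\dots,\xi_{t-1})$. Densities of $\xi_t$ are taken with respect to a probability measure $\pi_t$, which may depend on $y_{<t}$. All spaces are standard Borel and all maps are measurable. The proofs for this section are in Appendix B.

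### 2.1 Bounds based on Hidden Variables

A variable that a process has not read can serve as a test point. This remains true when the process reads some variables at times that depend on their values.

**Proposition 1.** *Let $\zeta_1,\dots,\zeta_m,\xi_0$ be independent, with $\zeta_k\sim\nu_k$. Given $\zeta$ and $y_{<t}$, let $\xi_t$ have density $R_t(\xi_t\mid y_{<t},\zeta)$. Let $H_{k,1}\supseteq\dots\supseteq H_{k,T}$ be sets, with $H_{k,t}$ determined by $y_{<t}$, such that $R_t$ is unchanged when $\zeta_k$ moves within $H_{k,t}$. Suppose that functions $\phi_k(\zeta_k,y)\ge0$ satisfy:*

*(a) $\int\phi_k(\cdot,y)\,d\nu_k\le1$ for every $y$;*

*(b) for every $t$, $\phi_k(\zeta_k,y)\mathbf 1\{\zeta_k\notin H_{k,t}\}$ depends on $y$ only through $y_{<t}$.*

*Then $\mathbb E\prod_{k=1}^m\phi_k(\zeta_k,Y)\le1$.*

### 2.2 Pathwise Stability of Noisy Iterative Algorithms

Fix $1\le b\le n$ and put $q=b/n$. At step $t$ the algorithm draws a fresh uniformly random $b$-subset $B_t\subseteq[n]$. It then draws $\xi_t$ from the density

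$$
\xi\mapsto F_{t,\xi}\Big(\sum_{i\in B_t}u_t(Z_i)\Big). \tag{3}
$$

Here $u_t(z)\in\mathbb R^p$, and $\xi\mapsto F_{t,\xi}(v)$ is a positive probability density for each $v\in\mathbb R^p$. Both $u_t$ and $F_t$ may depend on $y_{<t}$.

Call two vectors *close* if their squared distance is at most $1/8$. Define

$$
\varepsilon_t(z,z')=q\Big(\sum_{r=1}^t\|u_r(z)-u_r(z')\|^2\Big)^{1/2},\qquad \varepsilon_{ij}=\varepsilon_T(Z_i,Z_j).
$$

With $\operatorname{avg}$ the average over ordered pairs $i\ne j$, our bounds use three statistics of the run:

$$
\begin{gathered}
\mathcal D_1=\operatorname{avg}\min\{1,\varepsilon_{ij}\},\qquad \mathcal D_2=\operatorname{avg}\min\{1,\varepsilon_{ij}^2\},\\
\mathcal O=\operatorname{avg}\mathbf 1\{u_t(Z_i)\text{ and }u_t(Z_j)\text{ are not close for some }t\le T\}.
\end{gathered}\tag{4}
$$

We now describe the one-step property. Fix $t$ and $y_{<t}$, and drop them from the notation. Put $m=\lfloor n/6\rfloor$, so that $m\ge n/8$. An *arrangement* is a list of $m$ disjoint pairs of indices $(k^+,k^-)$, $k\in[m]$. The other indices are *anchors*. They form a set $\mathcal A$ with $|\mathcal A|\ge2n/3$.

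Given vectors $u_1,\dots,u_n$, let $\mathcal A_k$ be the set of anchors $l$ such that $u_l$ is close to both $u_{k^+}$ and $u_{k^-}$. Pair $k$ is *regular* if its two vectors are close and $|\mathcal A_k|\ge n/2$. A vector $\gamma\in[0,1/2]^m$ is *admissible* if $\gamma_k=0$ for every irregular pair. The density of the step, averaged over the batch, is

$$
P(\xi)=\mathbb E_B\,F_\xi\Big(\sum_{i\in B}u_i\Big).
$$

**Definition 1.** A step is *maskable* if, for each arrangement, one can assign a positive probability density $R^h$ to every $u_1,\dots,u_n$, admissible $\gamma$ and $h\in\{+,-,0\}^m$ so that the following hold.

- **(M1)** If $h_k=\pm$, then $R^h$ depends neither on $u_{k^\mp}$ nor on $\gamma_k$.
- **(M2)** If the $h_k$ are independent with $\mathbb P(h_k=+)=\mathbb P(h_k=-)=\gamma_k/2$, then for every $\xi$,

$$
\mathbb E_h\log R^h(\xi)\ge\log P(\xi)-6q^2\sum_{k=1}^m\gamma_k\|u_{k^+}-u_{k^-}\|^2 .
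$$

**Lemma 1.** *Suppose that every step is maskable. Let $f(y,z)\in[-1,1]$ satisfy $\int f(y,z)D(dz)=0$ for all $y$, and put $f_i=f(Y,Z_i)$. Let $0<\lambda\le1/4$, and let $a:[0,1/2]\to[2\lambda,1/2]$ be nondecreasing. With $\bar\varepsilon_{ij}=\min\{\varepsilon_{ij},1/2\}$, define*

$$
\Psi=\operatorname{avg}\left[a(\bar\varepsilon_{ij})f_i^2+12\int_0^{\bar\varepsilon_{ij}}\frac{s\,ds}{a(s)}+2\cdot\mathbf 1\{\varepsilon_{ij}>1/2\}\right]+18\,\mathcal O .
$$

*Then*

$$
\mathbb E\exp\Big(m\lambda\Big(\frac1n\sum_{i=1}^nf_i-\Psi\Big)\Big)\le1 .
$$

**Remark 2.1.** Property (M2) hides many examples at once and holds for each $\xi$. This is what produces exponential tails. Hellinger stability, on which (1) rests, cannot produce them by itself. An algorithm that memorizes its sample with probability $\delta$, and otherwise ignores it, has Hellinger stability $O(\sqrt\delta)$.

## 3 Exponential Family Langevin Dynamics

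We now apply Lemma 1 to EFLD. The proofs for this section are in Appendix C.

### 3.1 The Algorithm

Consider the densities $p_t(\xi;\theta)=\exp(\langle\xi,\theta\rangle-\psi_t(\theta))$ with respect to $\pi_t$, where $\psi_t$ is finite on $\mathbb R^p$ and $\nabla^2\psi_t\preceq c_2I$. EFLD (Banerjee et al., 2022) performs the updates

$$
\xi_t\sim p_t\Big(\cdot\,;\frac1{b\alpha_t}\sum_{i\in B_t}g_t(Z_i)\Big),\qquad W_t=W_{t-1}-\rho_t\xi_t ,
$$

where $g_t(z)$ is the gradient of the training loss on $z$ at $W_{t-1}$. We allow $g_t(\cdot)$, $\alpha_t>0$ and $\rho_t$ to be arbitrary functions of $y_{<t}$. This covers per-example clipping, momentum and projection.

**Example 3.1.** Taking $\pi_t=\mathcal N(0,I)$, $\rho_t=\sigma_t$ and $\alpha_t=\sigma_t/\eta_t$ gives SGLD with step size $\eta_t$ and noise variance $\sigma_t^2$. Taking $\pi_t$ uniform on $\{-1,1\}^p$ gives noisy Sign-SGD. In both cases $c_2=1$.

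EFLD has the form (3), with $u_t=\sqrt{c_2}\,g_t/(b\alpha_t)$ and $F_{t,\xi}(v)=p_t(\xi;v/\sqrt{c_2})$. Hence

$$
\varepsilon_{ij}=\frac1n\sqrt{c_2\sum_{t=1}^T\frac{\|g_t(Z_i)-g_t(Z_j)\|^2}{\alpha_t^2}},
$$

and $\mathcal O$ is the fraction of pairs that, at some step, violate

$$
8c_2\|g_t(Z_i)-g_t(Z_j)\|^2\le b^2\alpha_t^2. \tag{5}
$$

### 3.2 Pathwise Stability of EFLD

**Theorem 1.** *Every step of EFLD is maskable. More generally, a step of the form (3) is maskable whenever $v\mapsto\log F_\xi(v)+\|v\|^2/2$ is convex for every $\xi$.*

Combining this with Lemma 1 gives the main result.

**Theorem 2.** *Consider any EFLD algorithm, with any batch size $1\le b\le n$ and any noise scales. For $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the run,*

$$
|L_D(W)-L_S(W)|\le 12\,\mathcal D_1+18\,\mathcal O+8\sqrt{\frac{\log(2/\delta)}n}. \tag{6}
$$

*Moreover, for either sign and all $0\le s\le n/32$,*

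$$
\mathbb E\exp\big(s(\pm\mathrm{gen}-12\,\mathcal D_1-18\,\mathcal O)\big)\le\exp(16s^2/n). \tag{7}
$$

*In particular, $|\mathbb E\,\mathrm{gen}|\le12\,\mathbb E\mathcal D_1+18\,\mathbb E\mathcal O$.*

**Remark 3.1.** In our setting, Theorem 2 implies (1) up to a constant. The noise condition of (1) forces $\mathcal O=0$. The triangle inequality gives $\varepsilon_{ij}\le\varepsilon_T(Z_i,Z')+\varepsilon_T(Z_j,Z')$, so exchangeability gives $\mathbb E\mathcal D_1\le2\,\mathbb E\,\varepsilon_T(Z_n,Z')$. Jensen's inequality then yields (1) with $24\sqrt{c_2}$ in place of $c_0\sqrt{5c_2}$. By (5), this conclusion persists when the noise scale is $b$ times smaller than (1) requires.

**Remark 3.2.** In three respects (1) is not subsumed. Its constant is smaller. It allows losses with only a second moment, for which a two-sided tail such as (6) is impossible. Finally, Banerjee et al. let $\alpha_t$ depend directly on $S\cup\{Z'\}$, whereas here it depends on the data only through the past trajectory.

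**Remark 3.3.** The right side of (6) can be computed from the training set and one trajectory. Let $\bar g_t$ be the mean training gradient and $\widehat V_t=\frac1{n-1}\sum_i\|g_t(Z_i)-\bar g_t\|^2$. Then

$$
\mathcal D_1^2\le\mathcal D_2\le\frac{2c_2}{n^2}\sum_{t=1}^T\frac{\widehat V_t}{\alpha_t^2}. \tag{8}
$$

The statistic $\mathcal D_1$ can be much smaller than (8) suggests. Any $k$ examples, however large their gradients, contribute at most $2k/n$ to each of $\mathcal D_1$ and $\mathcal O$.

When the training error is small, the discrepancy enters quadratically.

**Theorem 3.** *In the setting of Theorem 2, fix $\kappa\in(0,1]$. With probability at least $1-\delta$,*

$$
L_D(W)\le(1+\kappa)L_S(W)+\frac1\kappa\left(40\,\mathcal D_2+\frac{64\log(1/\delta)}n\right)+36\,\mathcal O .
$$

**Remark 3.4.** Luo et al. (2022) prove a bound of this type for SGLD, for the risk averaged over the algorithm's noise and with no noise condition. Its trajectory term has order $\frac1{nb}\mathbb E\sum_t\max_i\|g_t(Z_i)\|^2/\alpha_t^2$. On runs satisfying (5), Theorem 3 and (8) improve this by a factor $n/b$ and replace the largest gradient by the variance. If gradients and noise scales are of constant order, the informative horizon grows from order $nb$ steps to order $n^2$.

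**Remark 3.5.** By the second part of Theorem 1, Theorems 2 and 3 also hold when $\xi_t$ is the scaled mini-batch gradient plus noise with density $e^{-U}$, where $\nabla^2U\preceq c_2I$. This includes logistic, Student and Cauchy noise.

### 3.3 Proof Sketches of Main Results: Theorems 1 and 2

**Hiding examples.** We compare the algorithm with a reference process in which one member of a pair may be replaced by a copy of the other. The replaced example stays hidden until the pair's accumulated discrepancy crosses a random threshold. The thresholds are chosen so that a pair with discrepancy $\varepsilon$ is still masked with probability about $\lambda/\varepsilon$. By (M2), masking costs about $\lambda\varepsilon$ in log-likelihood. Testing the output on the hidden example, with inverse probability weights, has a variance cost of the same order.

**Bounding the density ratio.** Duplication alone can make the likelihood much smaller at some $\xi$. We repair this by adding a few rare jumps to the reference process. Let $\mathcal F$ be the class of functions $F:\mathbb R^p\to(0,\infty)$ for which $\log F+\|\cdot\|^2/2$ is convex.

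**Lemma 2.** *Let $u_+,u_-,w$ be pairwise close. There is a finitely supported nonnegative measure $J=J(u_+,u_-,w)$, of mass at most $5.1\|u_+-u_-\|^2$, such that*

$$
\frac{(F(u_+)-F(u_-))^2}{F(w)}\le\int F\,dJ\qquad\text{for all }F\in\mathcal F .
$$

**Using the mini-batch.** A batch containing one member of a pair is grouped with the batches that contain a nearby anchor in its place. The group has total weight at least of order $1/q$, so the jumps need only weight $O(q)$. The pair is itself sampled with probability $O(q)$. Together these give the factor $q^2$ in (M2). Because $\mathcal F$ is closed under translations and sums, the pairs can be treated one at a time.

## 4 Lower Bounds

The confidence term in (6) is needed already for a fixed hypothesis with Bernoulli loss. We now examine the other two terms. The proof is in Appendix D.

Let $p=100n$, and let $D$ be uniform on the $2p$ signed coordinate vectors. Use Gaussian noise, the training loss $\langle w,z\rangle$, and the evaluation loss $\mathbf 1\{\langle w,z\rangle\ge0\}$. Set $W_0=0$, $\rho_t=1$ and $\alpha_t=1/(b\mu)$ for some $\mu>0$.

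**Proposition 2.** *The following hold for every $1\le b\le n$.*

*(a) If $T\ge n/b$, $\mu^2\le1/32$ and $W=W_T$, then on every run $\mathcal O=0$ and*

$$
\mathcal D_1\le\min\{1,2q\mu\sqrt T\}\le100\,\mathbb E\,\mathrm{gen}.
$$

*(b) If $T=\lceil n/b\rceil$ and $\mu^2=8\log(8T)$, then some function $W$ of the trajectory has $\mathbb E\,\mathrm{gen}\ge0.14$, although on every run*

$$
\mathcal D_1\le8\sqrt{q\log(16/q)},\qquad \|g_t(Z_i)-g_t(Z_j)\|^2\le32\log(8T)\,b^2\alpha_t^2 .
$$

Part (a) shows that the term $\mathcal D_1$ has the right order at every batch size. Part (b), with $q\to0$, shows that $\mathcal O$ cannot be dropped. It also shows that the noise scale in (5) cannot be lowered by more than a factor $O(\sqrt{\log(n/b)})$.

## 5 Conclusions

Gradient discrepancy controls the generalization error of each run of EFLD, at the $1/n$ rate and with a sub-Gaussian remainder. Only the training gradients of that run are needed. We have not optimized the constants or evaluated the bounds on benchmarks. The term $\mathcal O$ charges a pair in full even if it violates (5) only at steps where it is not sampled, and we leave open whether such steps can be ignored.

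## A Related Work

**Bounds in expectation.** Mou et al. (2018) obtained the $1/n$ rate for SGLD in terms of a Lipschitz constant. Li et al. (2020) replaced that constant by gradient norms, and Banerjee et al. (2022) replaced the norms by discrepancies. Negrea et al. (2019), Haghifam et al. (2020) and Wang et al. (2023) give information-theoretic bounds in terms of gradient incoherence or variance.

**High-probability bounds.** The closest earlier result is that of Luo et al. (2022), compared in Remark 3.4. For full batches they already obtain a $1/n^2$ trajectory term, with the largest gradient norm. Banerjee et al. (2022, Appendix B.2) give a tail bound for the noise-averaged error. It assumes a sub-Gaussian stability parameter, which they do not bound for EFLD.

**Privacy and adaptive data analysis.** Transfer theorems for differential privacy (Bassily et al., 2016; Jung et al., 2020) apply to SGLD with clipped gradients. They depend on the clipping norm, and the passage through approximate privacy multiplies the leading term by a factor of order $\sqrt{\log(1/\delta)}$. Lampert et al. (2026) give explicit max-information bounds, including a direct analysis for disjoint batches, again in terms of worst-case sensitivity. Feldman and Steinke (2018) obtain variance-dependent guarantees in expectation. Shenfeld and Ligett (2023) obtain them with high probability for full-sample queries, given bounds on their variance and on their range or tails.

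**Time-uniform bounds.** Farghly and Rebeschini (2021) and Harel et al. (2025) remove the dependence on $T$, using dissipativity and a Gibbs stationary law respectively. We assume neither, and their results and ours are not comparable.

**Sources of the techniques.** Reference processes that omit part of the sample appear in Negrea et al. (2019) and Luo et al. (2022). Duplicating one member of each pair is half-sample replication (McCarthy, 1969). Running per-example budgets appear in Feldman and Zrnic (2021), and inverse probability weights in Horvitz and Thompson (1952). The $q^2$ gain from subsampling is known for divergences between neighbouring samples (Abadi et al., 2016; Mou et al., 2018; Li et al., 2020). The reflection $2v-w$ in our Lemma 2 follows Lemma 3 of Banerjee et al. (2022). To our knowledge, the pointwise inequality (M2) and its use with random revelation thresholds are new.

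## B Analysis and Proofs for Pathwise Stability (Section 2)

Let $\Pi$ be the law of the trajectory when each $\xi_t$, $t\ge1$, is drawn from $\pi_t$. Densities of trajectories are taken with respect to $\Pi$.

### B.1 Proof of Proposition 1

For $1\le t\le T$, define $\phi_{k,t}$ to equal $\phi_k$ outside $H_{k,t}$. On $H_{k,t}$, let it equal the constant

$$
\frac{1-\int_{H_{k,t}^c}\phi_k\,d\nu_k}{\nu_k(H_{k,t})},
$$

or zero if $H_{k,t}$ is null. By (a), $\phi_{k,t}$ is nonnegative and has integral at most one. By (b), it is a function of $(\zeta_k,y_{<t})$. Put $\phi_{k,T+1}=\phi_k$.

The sets decrease, so $\phi_{k,t+1}=\phi_{k,t}=\phi_k$ outside $H_{k,t}$. Since $\int\phi_{k,t+1}\,d\nu_k\le1$, we get

$$
\int_{H_{k,t}}\phi_{k,t+1}\,d\nu_k\le\int_{H_{k,t}}\phi_{k,t}\,d\nu_k .
$$

Fix $(\xi_0,\dots,\xi_t)$. The product $R_1\cdots R_t$ is constant in $\zeta_k$ on $H_{k,t}$. Replacing one factor at a time therefore gives, with $\nu=\bigotimes_k\nu_k$,

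$$
\int R_1\cdots R_t\prod_k\phi_{k,t+1}\,d\nu\le\int R_1\cdots R_t\prod_k\phi_{k,t}\,d\nu .
$$

Integrating against $\Pi$ shows that $\mathbb E\prod_k\phi_{k,t+1}\le\mathbb E\prod_k\phi_{k,t}$. Finally, $\phi_{k,1}$ depends only on $(\zeta_k,\xi_0)$, so independence gives $\mathbb E\prod_k\phi_{k,1}\le1$. ∎

### B.2 Proof of Lemma 1

**Step 1: the reference process.** Fix an arrangement. For a sample $S$ and a trajectory $y$, put $\varepsilon_{k,t}=\varepsilon_t(Z_{k^+},Z_{k^-})$, with $\varepsilon_{k,0}=0$. Let $\tau_k$ be the first $t\in[T]$ at which pair $k$ is irregular or $\varepsilon_{k,t}>1/2$. If there is no such $t$, let $\tau_k=\infty$. For $0\le t\le T$, define

$$
\gamma_{k,t}=\begin{cases}\lambda/a(\varepsilon_{k,t}),&t<\tau_k,\\0,&t\ge\tau_k.\end{cases}
$$

These numbers are nonincreasing in $t$ and admissible at every step. For $t\ge1$, both $\gamma_{k,t}$ and the event $\{\tau_k\le t\}$ depend only on $y_{<t}$, the anchors and the two examples of pair $k$. They are symmetric in these two examples.

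Draw independent uniform signs $\sigma_k$ and independent $V_k\sim\mathrm{Unif}(0,1)$. Set $h_{k,t}=\sigma_k$ if $V_k<\gamma_{k,t}$, and $h_{k,t}=0$ otherwise. The reference process draws $\xi_t$ from the density $R_t^{h_t}$ of Definition 1. Denote its trajectory density by $R(y\mid S,\sigma,V)$, and that of the algorithm by $P(y\mid S)$.

**Step 2: the tests.** Condition on $\sigma$, the anchors and the examples $Z_{k^{\sigma_k}}$. The variables $\zeta_k=(X_k,V_k)$, where $X_k=Z_{k^{-\sigma_k}}$, are then independent with law $D\otimes\mathrm{Unif}(0,1)$. Let $H_{k,t}=\{\zeta_k:V_k<\gamma_{k,t}\}$. These sets decrease and are determined by $y_{<t}$. By (M1), $R_t^{h_t}$ is unchanged when $\zeta_k$ moves within $H_{k,t}$.

Put $t_k=\min\{\tau_k-1,T\}$ and $a_k=a(\varepsilon_{k,t_k})$, so that $\gamma_{k,t_k}=\lambda/a_k$. Define

$$
\tilde f_k=\begin{cases}f(y,X_k),&\tau_k=\infty,\\-1,&\tau_k<\infty,\end{cases}
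\qquad\quad
\phi_k=1+a_k\tilde f_k\,\mathbf 1\{V_k<\lambda/a_k\}\ \ge\ \tfrac12 .
$$

Integrating first over $V_k$ gives $\int\phi_k\,d\nu_k=1+\lambda\int\tilde f_k\,dD$. This is at most one because $\tilde f_k\le f(y,X_k)$. So condition (a) of Proposition 1 holds.

For condition (b), suppose that $V_k\ge\gamma_{k,t}$. If $\tau_k\le t$, then $\phi_k$ is determined by $(\zeta_k,y_{<t})$. If $\tau_k>t$, then $t_k\ge t$, so $\lambda/a_k\le\gamma_{k,t}\le V_k$ and $\phi_k=1$.

Applying Proposition 1 and removing the conditioning, we obtain

$$
\mathbb E_S\int\mathbb E_{\sigma,V}\Big[R(y\mid S,\sigma,V)\prod_k\phi_k\Big]\Pi(dy)\le1. \tag{9}
$$

**Step 3: returning to the algorithm.** Fix $(S,y)$. By Jensen's inequality, the inner expectation in (9) is at least

$$
\exp\Big(\mathbb E_{\sigma,V}\log R+\sum_k\mathbb E_{\sigma,V}\log\phi_k\Big).
$$

For each $t$, the vector $h_t$ has the law required in (M2). Summing (M2) over $t$, and writing $\bar\varepsilon_k=\bar\varepsilon_{k^+k^-}$, gives

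$$
\mathbb E_{\sigma,V}\log\frac{R}{P(y\mid S)}\ge-6\lambda\sum_k\sum_{t=1}^{t_k}\frac{\varepsilon_{k,t}^2-\varepsilon_{k,t-1}^2}{a(\varepsilon_{k,t})}\ge-12\lambda\sum_k\int_0^{\bar\varepsilon_k}\frac{s\,ds}{a(s)} .
$$

The last step uses that $a$ is nondecreasing and that $\varepsilon_{k,t_k}\le\bar\varepsilon_k$.

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$
\mathbb E_V\log\phi_k=\frac\lambda{a_k}\log(1+a_k\tilde f_k)\ge\lambda(\tilde f_k-a_k\tilde f_k^2).
$$

The map $x\mapsto x-a_kx^2$ is increasing on $[-1,1]$, and its values at the endpoints differ by $2$. Also $a_k\le a(\bar\varepsilon_k)$. Hence

$$
\tilde f_k-a_k\tilde f_k^2\ge f(y,X_k)-a(\bar\varepsilon_k)f(y,X_k)^2-2\cdot\mathbf 1\{\tau_k<\infty\}.
$$

Average over $\sigma$ and substitute into (9). Under the law of the algorithm, this gives $\mathbb E\exp(\lambda\sum_k\Xi_k)\le1$, where

$$
\Xi_k=\frac12\sum_{i\in\{k^+,k^-\}}\big(f_i-a(\bar\varepsilon_k)f_i^2\big)-12\int_0^{\bar\varepsilon_k}\frac{s\,ds}{a(s)}-2\cdot\mathbf 1\{\tau_k<\infty\}.
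$$

**Step 4: averaging over arrangements.** By convexity of the exponential, we may replace $\sum_k\Xi_k$ by its mean over a uniformly random arrangement, with $(S,Y)$ fixed. Each $(k^+,k^-)$ is then a uniformly random ordered pair. It remains to bound the probability that $\tau_k<\infty$.

Call two indices *separated* if their vectors fail to be close at some step. Suppose that pair $k$ is irregular at some step. Since $n/2\le\frac34|\mathcal A|$, either $k^+$ and $k^-$ are separated, or more than a quarter of the anchors are separated from at least one of them. The first event has probability $\mathcal O$. The expected fraction of such anchors is at most $2\mathcal O$, so by Markov's inequality the second event has probability at most $8\mathcal O$.

Thus the probability that $\tau_k<\infty$ is at most $\operatorname{avg}\mathbf 1\{\varepsilon_{ij}>1/2\}+9\mathcal O$. The mean of each $\Xi_k$ is therefore at least $\frac1n\sum_if_i-\Psi$. ∎

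## C Analysis and Proofs for EFLD (Section 3)

The class $\mathcal F$ is closed under translations and positive scalings. It is also closed under finite sums, because a sum of log-convex functions is log-convex. Every $F\in\mathcal F$ satisfies, for $\theta\in[0,1]$,

$$
F((1-\theta)v+\theta v')\le F(v)^{1-\theta}F(v')^{\theta}\exp\big(\theta(1-\theta)\|v-v'\|^2/2\big). \tag{10}
$$

### C.1 Proof of Lemma 2

Put $x=\|u_+-u_-\|^2$. If $x=0$, take $J=0$. Otherwise let $r=(2x)^{-1/2}\ge2$ and $v_\pm=u_\mp+r(u_\pm-u_\mp)$. Define

$$
J=\tfrac12e^{13/8}\,x\,\big(\delta_{2v_+-w}+\delta_{2v_--w}\big).
$$

Its mass is $e^{13/8}x\le5.1x$.

By symmetry we may assume that $F(u_+)\ge F(u_-)$. We have $u_+=(1-1/r)u_-+v_+/r$ and $\|v_+-u_-\|^2=1/2$. Put $G=e^{1/4}F(v_+)$. Then (10) and the weighted AM–GM inequality give

$$
F(u_+)\le F(u_-)^{1-1/r}G^{1/r}\le F(u_-)+\frac{(1-1/r)^{r-1}}{r}\,G\le F(u_-)+\frac G{2r}.
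$$

Hence $(F(u_+)-F(u_-))^2\le\frac12e^{1/2}xF(v_+)^2$.

Next, $\|v_+-w\|^2\le(1/\sqrt2+1/\sqrt8)^2=9/8$. Applying (10) at the midpoint of $w$ and $2v_+-w$ gives

$$
F(v_+)^2\le e^{9/8}F(w)F(2v_+-w).
$$

The two estimates together prove the lemma. ∎

### C.2 Proof of Theorem 1

For EFLD, $\log F_\xi(v)=\langle\xi,v\rangle/\sqrt{c_2}-\psi(v/\sqrt{c_2})$ has Hessian at least $-I$, so $F_\xi\in\mathcal F$. This is the only property we use. Write $|M|$ for the mass of a measure $M$.

#### C.2.1 Constructing the reference density

For pair $k$, put

$$
I_k=\{k^+,k^-\},\qquad x_k=\|u_{k^+}-u_{k^-}\|^2,\qquad\beta_k=\frac{\gamma_k}{1-\gamma_k}\le1 .
$$

If the pair is irregular, set $J_k=0$. If it is regular, put $A_k=|\mathcal A_k|/b\ge1/(2q)$ and

$$
\chi_k=\frac{\delta_{u_{k^+}}+\delta_{u_{k^-}}+\frac1b\sum_{l\in\mathcal A_k}\delta_{u_l}}{2+A_k},\qquad J_k=\int J(u_{k^+},u_{k^-},w)\,\chi_k(dw).
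$$

Here $\chi_k$ is a probability measure, so Lemma 2 gives $|J_k|\le5.1x_k$.

We give each pair four possible states, where the extra state $\star$ stands for the original algorithm. When the batch meets $I_k$ in the set $I$, the pair contributes the following measure on $\mathbb R^p$.

| | $I=\emptyset$ | $I=\{i\}$ | $I=I_k$ |
|---|---|---|---|
| $\mu_k^\star(I)$ | $\delta_0$ | $\delta_{u_i}$ | $\delta_{u_{k^+}+u_{k^-}}$ |
| $\mu_k^\pm(I)$ | $\delta_0$ | $\delta_{u_{k^\pm}}$ | $\delta_{2u_{k^\pm}}$ |
| $\mu_k^0(I)$ | $\delta_0$ | $\delta_{u_i}+\frac12\beta_kqJ_k$ | $e^{\beta_kx_k/2}\,\delta_{u_{k^+}+u_{k^-}}$ |

For $h\in\{+,-,0,\star\}^m$, with $*$ denoting convolution, define

$$
M^h=\mathbb E_B\Big[\delta_{\sum_{l\in B\cap\mathcal A}u_l}*\mu_1^{h_1}(B\cap I_1)*\dots*\mu_m^{h_m}(B\cap I_m)\Big],
$$

$$
Q^h(\xi)=\int F_\xi\,dM^h,\qquad R^h=Q^h/|M^h| .
$$

Then $Q^{(\star,\dots,\star)}=P$, each $R^h$ is a positive probability density, and (M1) holds by construction.

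#### C.2.2 Bounding the mass

The measures $\mu_k^\pm(I)$ have mass one, and

$$
|\mu_k^0(B\cap I_k)|\le1+\tfrac12\beta_kq|J_k|\sum_{i\in I_k}\mathbf 1\{i\in B\}+(e^{\beta_kx_k/2}-1)\mathbf 1\{I_k\subseteq B\}.
$$

Admissibility gives $\beta_kx_k\le1/8$, so $e^{\beta_kx_k/2}-1\le0.6\beta_kx_k$. Expand the product over the disjoint pairs and use $\mathbb P(I\subseteq B)\le q^{|I|}$, which holds for every $I\subseteq[n]$. This gives

$$
|M^h|\le\prod_{k:\,h_k=0}\big(1+5.7q^2\beta_kx_k\big).
$$

Since $\beta_k\mathbb P(h_k=0)=\gamma_k$, we conclude that

$$
\mathbb E_h\log|M^h|\le6q^2\sum_k\gamma_kx_k. \tag{11}
$$

#### C.2.3 Comparing the likelihoods

Fix $\xi$, a pair $k$, and arbitrary states of the other pairs. Write $Q^\star,Q^0,Q^\pm$ for the values of $Q^h(\xi)$ in the four states of pair $k$. Drop the subscript $k$ from $\gamma,\beta,x,A$, and write $u_\pm=u_{k^\pm}$. We claim that

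$$
Q^\star\le(Q^0)^{1-\gamma}(Q^+)^{\gamma/2}(Q^-)^{\gamma/2}. \tag{12}
$$

If $\gamma=0$, then $Q^0=Q^\star$ and (12) holds. So assume that $\gamma>0$, in which case the pair is regular. By Hölder's inequality, the set of nonnegative quadruples satisfying (12) is closed under addition. It therefore suffices to split $(Q^\star,Q^0,Q^+,Q^-)$ into such quadruples.

For $C\subseteq[n]\setminus I_k$, let $N_C$ be the convolution of $\delta_{\sum_{l\in C\cap\mathcal A}u_l}$ and the measures $\mu_j^{h_j}(C\cap I_j)$, $j\ne k$. Put

$$
F_C(v)=\int F_\xi(v+v')\,N_C(dv').
$$

Then $F_C\in\mathcal F$, and $F_{C\cup\{l\}}(0)=F_C(u_l)$ for every anchor $l\notin C$. In each state $\bullet$,

$$
\binom nbQ^\bullet=\sum_{|C|=b}F_C(0)+\sum_{|C|=b-1}\sum_{i\in I_k}\int F_C\,d\mu_k^\bullet(\{i\})+\sum_{|C|=b-2}\int F_C\,d\mu_k^\bullet(I_k).
$$

*Batches missing the pair.* The first sum equals

$$
\sum_{|C|=b}\Big(1-\frac{|C\cap\mathcal A_k|}b\Big)F_C(0)+\sum_{|C|=b-1}\frac1b\sum_{l\in\mathcal A_k\setminus C}F_C(u_l).
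$$

The first part is nonnegative and the same in all four states, so it satisfies (12). We merge the second part with the terms having $|C|=b-1$.

*Batches containing both members.* For $|C|=b-2$, (10) gives

$$
F_C(u_++u_-)\le e^{x/2}\sqrt{F_C(2u_+)F_C(2u_-)} .
$$

Since $\beta(1-\gamma)=\gamma$, the corresponding quadruple satisfies (12).

*Batches containing one member.* Fix $C$ with $|C|=b-1$. Put $F_\pm=F_C(u_\pm)$ and $F_0=\frac1b\sum_{l\in\mathcal A_k\setminus C}F_C(u_l)$. The merged quadruple is

$$
K^\star=F_0+F_++F_-,\qquad K^0=K^\star+\beta q\int F_C\,dJ_k,\qquad K^\pm=F_0+2F_\pm .
$$

For this quadruple, (12) is equivalent to $K^0\ge K^\star\big((K^\star)^2/(K^+K^-)\big)^{\beta/2}$. We have $(K^\star)^2=K^+K^-+(F_+-F_-)^2$ and $2K^\star=K^++K^-$. Bernoulli's inequality then gives

$$
K^\star\Big(\frac{(K^\star)^2}{K^+K^-}\Big)^{\beta/2}\le K^\star+\frac\beta4(F_+-F_-)^2\Big(\frac1{K^+}+\frac1{K^-}\Big). \tag{13}
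$$

Each $K^\pm$ is a weighted sum of values of $F_C$, with total weight $2+|\mathcal A_k\setminus C|/b\ge1+A$. By Cauchy–Schwarz,

$$
\frac1{K^\pm}\le\frac1{(1+A)^2}\Big(\frac2{F_\pm}+\frac1b\sum_{l\in\mathcal A_k}\frac1{F_C(u_l)}\Big).
$$

Add the two bounds and use $(2+A)/(1+A)^2\le1/A\le2q$. This gives

$$
\frac1{K^+}+\frac1{K^-}\le4q\int\frac{\chi_k(dw)}{F_C(w)} .
$$

By Lemma 2, the right side of (13) is at most $K^\star+\beta q\int F_C\,dJ_k=K^0$. This proves (12).

Take logarithms in (12), and replace the states $\star$ by the independent random states $h_k$, one pair at a time. The result is $\log P(\xi)\le\mathbb E_h\log Q^h(\xi)$. Together with (11), this is (M2). ∎

### C.3 Proof of Theorem 2

By Theorem 1, Lemma 1 applies. Take $f(y,z)=\pm(L_D(W)-\ell(W,z))$, so that $\frac1n\sum_if_i=\pm\mathrm{gen}$. Let $a_0(s)=\min\{4s,1/2\}$ and $a=\max\{2\lambda,a_0\}$. Then $a_0\le a\le2\lambda+a_0$, and

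$$
a_0(\epsilon)+12\int_0^\epsilon\frac{s\,ds}{a_0(s)}=\begin{cases}7\epsilon,&0\le\epsilon\le1/8,\\ \frac{11}{16}+12\epsilon^2,&1/8\le\epsilon\le1/2.\end{cases}
$$

This is at most $8\epsilon$; on the second interval, use convexity and check the endpoints. Also $2\cdot\mathbf 1\{\varepsilon_{ij}>1/2\}\le4\bar\varepsilon_{ij}$. Thus $\Psi\le2\lambda+\mathcal B$, where $\mathcal B=12\mathcal D_1+18\mathcal O$. It follows that

$$
\mathbb E\exp\big(m\lambda(\pm\mathrm{gen}-\mathcal B)\big)\le\exp(2m\lambda^2),\qquad0<\lambda\le1/4. \tag{14}
$$

Taking $\lambda=s/m$ and using $m\ge n/8$ gives (7). Applying Jensen's inequality to (7) and letting $s\downarrow0$ gives the bound in expectation.

For (6), let $\lambda=\sqrt{\log(2/\delta)/(2m)}$. If $\lambda\le1/4$, then (14) and Markov's inequality, applied to both signs, give $|\mathrm{gen}|\le\mathcal B+4\lambda$ with probability at least $1-\delta$. If $\lambda>1/4$, this inequality holds because $|\mathrm{gen}|\le1$. Finally, $4\lambda\le8\sqrt{\log(2/\delta)/n}$. ∎

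### C.4 Proof of Theorem 3

Apply Lemma 1 with $f=L_D(W)-\ell(W,\cdot)$, $\lambda=\kappa/4$ and $a\equiv\kappa/2$. Since $\ell\in[0,1]$, we have $\frac1n\sum_if_i^2\le\mathrm{gen}^2+L_S(W)$. The integral term in $\Psi$ equals $12\bar\varepsilon_{ij}^2/\kappa$, and the indicator term is at most $8\bar\varepsilon_{ij}^2$. By Markov's inequality, with probability at least $1-\delta$,

$$
\mathrm{gen}\le\frac\kappa2\big(\mathrm{gen}^2+L_S(W)\big)+\frac1\kappa\Big(20\,\mathcal D_2+\frac{32\log(1/\delta)}n\Big)+18\,\mathcal O .
$$

If $\mathrm{gen}\le0$, the claim is immediate. Otherwise $\frac\kappa2\mathrm{gen}^2\le\frac12\mathrm{gen}$, and rearranging proves it. ∎

## D Proofs for the Lower Bounds (Section 4)

In this example $\xi_t=\mu\sum_{i\in B_t}Z_i+N_t$, with independent standard Gaussian vectors $N_t$. We have $\|u_t(Z_i)-u_t(Z_j)\|\le2\mu$, so $\varepsilon_{ij}\le2q\mu\sqrt T$. This gives the stated bounds on $\mathcal O$, $\mathcal D_1$ and the gradients, using $T\le2/q$ in part (b).

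Any $W$ with no zero coordinate has $L_D(W)=1/2$. By exchangeability, both outputs below therefore satisfy

$$
\mathbb E\,\mathrm{gen}=\tfrac12-\mathbb P(\langle W,Z_1\rangle\ge0).
$$

Let $\mathcal E$ be the event that no other example lies on the axis of $Z_1$. Then $\mathbb P(\mathcal E)\ge0.99$.

**Part (a).** Write $-\langle W_T,Z_1\rangle=\mu K+H$, where $K\sim\mathrm{Bin}(T,q)$ counts the batches containing index 1. Condition on the batches, on $Z_1$ and on the axes of all examples. Then $H$ is symmetric and continuous, so the error probability is at most $1/2$. On $\mathcal E$, its law is $\mathcal N(0,T)$.

Since $Tq\ge1$, the Paley–Zygmund inequality gives $\mathbb P(K\ge Tq/2)\ge1/8$. The standard normal distribution function satisfies $\Phi(x)-1/2\ge\min\{x,1\}/3$ for $x\ge0$. Hence

$$
\mathbb E\,\mathrm{gen}\ge\frac{0.99}8\Big(\Phi\big(q\mu\sqrt T/2\big)-\frac12\Big)\ge\frac1{100}\min\{1,2q\mu\sqrt T\}.
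$$

**Part (b).** For each coordinate $j$, let the $j$-th entry of $W$ be $-\xi_{t,j}$, where $t$ maximizes $|\xi_{t,j}|$. Condition on $\mathcal E$. If index 1 is never sampled, the error probability on $Z_1$ is $1/2$.

Index 1 is sampled at least once with probability at least $1-1/e$. In that case there is no error, provided that all $T$ noise values on its axis are smaller than $\mu/2$ in absolute value. This proviso fails with probability at most $2Te^{-\mu^2/8}=1/4$. Therefore

$$
\mathbb E\,\mathrm{gen}\ge\tfrac14(1-1/e)-0.01\ge0.14 .\qquad ∎
$$
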